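\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\To}{\mathsf{T}}
\newcommand{\HS}{\mathcal{S}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hS}{\widehat{S}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\normalsize\bfseries OPTIMAL SEMIPARAMETRIC ESTIMATION OF THE LONG--MEMORY OPERATOR OF A FUNCTIONAL TIME SERIES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The long--memory operator of a stationary Gaussian functional sequence is estimated when its spectrum, its spectral family and the short--memory part of the spectral density operator are all unknown. Continuous spectrum is allowed. The operator is first shown to depend H\"older continuously on the spectral measure of the process, and hence to be estimable at a polynomial rate. An explicit estimator is then defined by a Lyapunov equation between two weighted periodogram operators. Under a compatibility condition, which is automatic in commuting models, its mean square error is of order $T^{-2\beta/(2\beta+1+\delta/a)}$. Here $\beta$ is the smoothness of the short--memory part at zero frequency, $a$ is the decay exponent of its eigenvalues, and $\delta$ is the spread of the memory exponents. This rate is minimax whenever $\delta\le 2\beta$, and it is strictly slower than the optimal rate for real--valued series. When $\delta<\beta(a-1)$, individual quadratic forms of the estimator attain the real--valued rate, and a central limit theorem is proved for them.
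\end{abstract}

\section{Introduction}

Inference on Long Range Dependence (LRD) in real--valued time series is largely semiparametric. The spectral density is assumed to follow a power law near zero frequency, and the exponent is estimated without any model for the short--run dynamics (see \cite{Beran}; \cite{Rob94}; \cite{Rob95}). If the power law holds with relative error $O(|\omega|^{\beta})$, the best possible mean square error from $T$ Gaussian observations is of order $T^{-2\beta/(2\beta+1)}$, whatever the strength of the memory \cite{GRS}.

For sequences of curves the exponent becomes an operator. Limit theorems for Hilbert--valued models with long memory are given in \cite{CR}; \cite{Duker}; \cite{DRZ}. Ruiz--Medina \cite{RM} extended the spectral analysis of \cite{PT} to this setting. In her formulation the spectral density operator behaves near zero as $\M_{\omega}|\omega|^{-\A}$, where the long--memory operator $\A$ is bounded and self--adjoint, but need not be compact. She obtained weak consistency of a minimum contrast estimator when $\A$ depends on a finite--dimensional parameter. The contrast is built from $\M_\omega$ and from a spectral family common to $\A$ and $\M_\omega$, so both must be specified. The subsequent work on estimation and testing on manifolds, in \cite{OR} and \cite{RC}, uses the known eigenspaces of the Laplace--Beltrami operator. Durand and Roueff \cite{DR} construct fractionally integrated processes in which the memory operator need not commute with the short--memory filter, and prove consistency of predictors fitted by parametric contrast methods.

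Where the short--memory part has been left unspecified, the target has been a finite number of exponents and subspaces. The largest exponent and the dominant subspace are estimated in \cite{LRS20} and \cite{LRS21}; see \cite{SXS} for density--valued data. A nonstationary and a stationary exponent are treated in \cite{SS}, where further levels of memory are left for future study (Remark 3.4 there). For vector--valued series, cointegrating subspaces and the eigenstructure of Hurst matrices are estimated in \cite{AD} and \cite{CH}, and finitely many Hurst eigenvalues are recovered from high--dimensional data in \cite{ABDW}. To our knowledge, no consistent semiparametric estimator of the whole operator $\A$ is available in infinite dimension.

This paper provides one, and determines the optimal rate. The spectral family of $\A$ is unknown, its spectrum may be continuous, and $\A$ need not commute with $\M_\omega$. The estimator $\hA$ solves
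\[
\hA\hS_0+\hS_0\hA=2\hS_1,
\]
where $\hS_0$ and $\hS_1$ are low--frequency averages of the periodogram operator. It needs a frequency bandwidth, but no basis, truncation level or ridge parameter. Suppose that the memory exponents lie in an interval of length $\delta$, and that the eigenvalues of the short--memory part are $O(j^{-a})$. With $\R_0$ the covariance operator of the process, our main result is
\begin{equation}\label{main}
\inf_{\widetilde\A}\ \sup\ \E\big\|(\widetilde\A-\A)\R_0^{1/2}\big\|^2\ \asymp\ T^{-\frac{2\beta}{2\beta+1+\delta/a}},\qquad 0<\delta\le2\beta,
\end{equation}
where the supremum is over the class defined in Section \ref{sec3}, and $\hA$ attains this rate. Since $\delta<1$, the restriction $\delta\le2\beta$ is void for $\beta\ge1/2$.

The term $\delta/a$ has no real--valued counterpart. At frequency $b$, about $b^{-\delta/a}$ faint but very persistent components can have the same power as a leading component with weaker memory. Lowering the frequency reduces the short--memory bias, but it increases the number of directions with which the leading component can be confused.

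For real--valued data $\hA$ is a ratio of two averaged periodograms, an idea due to Robinson \cite{Rob94}. The Lyapunov equation is the one defining the symmetric logarithmic derivative of \cite{Hel}, which also underlies the Bures--Wasserstein geometry \cite{BJL}. Our concentration bound is an analogue, for LRD data, of the effective rank bound in \cite{KL}. The lower bound joins two spectral densities at a small frequency, as in \cite{GRS}, but perturbs the spectral family instead of the exponent. The main step in the upper bounds is to work with the spectral projections of the estimation error. This avoids any condition on spectral gaps.

Section \ref{sec2} fixes notation and recalls three standard inequalities. Section \ref{sec3} formulates the model, proves that $\A$ is stably identified (Theorem \ref{th1}), and gives examples. The weighted periodogram operators are studied in Section \ref{sec4}. Section \ref{sec5} contains the upper and lower bounds in (\ref{main}) (Theorems \ref{th2} and \ref{th3}), and the results on quadratic forms (Theorem \ref{th4}). Section \ref{sec6} discusses what remains open.

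\section{Preliminaries}\label{sec2}

Let $H$ be a real, separable, infinite--dimensional Hilbert space, with complexification $\widetilde H$. We write $\|\cdot\|$ for the norm of a vector and for the operator norm, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. For a random operator, $\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$. Self--adjoint operators are ordered as quadratic forms, scalars stand for multiples of the identity, and $P\circ Q=(PQ+QP)/2$.

The constants $0\le l<L<1$, $0<\beta\le2$, $a>1$ and $K\ge1$ are fixed throughout, and $\delta=L-l$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on them.

Let $\{X_t,\ t\in\mathbb Z\}$ be a zero--mean stationary Gaussian sequence in $H$, with covariance operators
\[
\R_t=\E[X_{s+t}\otimes X_s]=\int_{-\pi}^{\pi}e^{it\omega}\F_\omega\,d\omega .
\]
The spectral density operator $\F_\omega$ is non--negative and nuclear on $\widetilde H$. Its real part $\Co_\omega=(\F_\omega+\F_{-\omega})/2$ acts on $H$, and $\F_\omega\le2\Co_\omega$. The periodogram operator is
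\[
p_\omega^{(T)}=\frac1{2\pi T}\sum_{t,s=1}^Te^{-i(t-s)\omega}X_t\otimes X_s .
\]
Functions on $[-\pi,\pi]$ are extended periodically. For an even real integrable function $w$, let $\To(w)=\int_{-\pi}^{\pi}w(\omega)\mathsf e_\omega\mathsf e_\omega^*d\omega$ be its Toeplitz matrix, where $\mathsf e_\omega=(e^{it\omega})_{t=1}^T$. Define $\mathbf X:H\to\mathbb R^T$ by $\mathbf Xh=(\langle X_t,h\rangle)_{t=1}^T$. Then
\begin{equation}\label{JT}
J_T(w):=\int_{-\pi}^{\pi}w(\omega)p_\omega^{(T)}d\omega=\frac{\mathbf X^*\To(w)\mathbf X}{2\pi T},\qquad
\E J_T(w)=\int_{-\pi}^{\pi}(F_T*w)(\omega)\,\Co_\omega\,d\omega ,
\end{equation}
where $F_T$ is the Fej\'er kernel of unit mass. It satisfies $0\le F_T(y)\le C\min\{T,(Ty^2)^{-1}\}$ on $[-\pi,\pi]$.

\subsection{Preliminaries on Gaussian operators and Toeplitz matrices}

Let $Y,Y'$ be independent copies of a centered Gaussian element of a Hilbert space, and let $\mathfrak b$ be a bounded bilinear map into a normed space. For $q\geq1$,
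\begin{equation}\label{dec}
\|\mathfrak b(Y,Y)-\E\mathfrak b(Y,Y)\|_{L^q}\le\|\mathfrak b(Y,Y)-\mathfrak b(Y',Y')\|_{L^q}\le2\|\mathfrak b(Y,Y')\|_{L^q}.
\end{equation}
This follows from Jensen's inequality and the independence of $(Y\pm Y')/\sqrt2$. Again by Jensen's inequality, the last norm does not decrease if the covariance of $Y$ and $Y'$ is increased.

Let $\mathbf G$ have independent standard Gaussian entries, and let $P,Q$ be Hilbert--Schmidt. Chevet's inequality and Gaussian concentration (see \cite{Ver}, Chapters 5 and 8) give, for $q\ge2$,
\begin{equation}\label{chevet}
\begin{split}
\|P\mathbf GQ\|_{L^q}&\le C\big(\|P\|_{\HS}\|Q\|+\|P\|\|Q\|_{\HS}+\sqrt q\,\|P\|\|Q\|\big),\\
\big(\E\|P\mathbf GQ\|_{\HS}^q\big)^{1/q}&\le C\big(\|P\|_{\HS}\|Q\|_{\HS}+\sqrt q\,\|P\|\|Q\|\big).
\end{split}
\end{equation}

Finally, for $0\le\alpha<1$, the Fourier projections $\Pi_T$ onto the span of $e^{i\omega},\dots,e^{iT\omega}$ are uniformly bounded on $L^2(|\omega|^\alpha d\omega)$ \cite{HMW}. Therefore,
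\begin{equation}\label{A2}
\sup_T\big\|\To(|\omega|^{\alpha})^{1/2}\,\To(|\omega|^{-\alpha})^{1/2}\big\|=2\pi\sup_T\big\||\omega|^{\alpha/2}\,\Pi_T\,|\omega|^{-\alpha/2}\big\|_{L^2\to L^2}<\infty .
\end{equation}

\section{Spectral identification of the long--memory operator}\label{sec3}

\noindent\textbf{Assumption I}. There exist a self--adjoint operator $\A$ on $H$ with $l\le\A\le L$, and a non--negative injective operator $\M$ with $\tr\M\le K$, such that for $0<|\omega|\le\pi$,
\begin{equation}\label{model}
\Co_\omega=|\omega|^{-\A/2}\M_\omega|\omega|^{-\A/2},\qquad \pm(\M_\omega-\M)\le K|\omega|^\beta\M .
\end{equation}

For every real $\omega\ne0$, we denote the corresponding exact power law by
\[
\Phi_\omega=|\omega|^{-\A/2}\M|\omega|^{-\A/2}.
\]

\begin{remark}
When $\A$ and $\M_\omega$ commute, (\ref{model}) has the form $\M_\omega|\omega|^{-\A}$ used in \cite{RM}. We depart from that paper in two ways. First, bounds on $\M_\omega$ are relative to $\M$ and not to the identity, because a nuclear operator cannot be bounded below in infinite dimension. Second, we do not assume commutation. A self--adjoint operator commuting with the compact injective operator $\M$ has a basis of eigenvectors, so commutation would exclude continuous spectrum.
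\end{remark}

\subsection{Stability}

Let $\mathcal G_j=\int_{|\omega|\le\pi2^{-j}}\F_\omega d\omega$. We compare two spectral density operators through
\[
d(\F,\F')=\sum_{j\ge0}2^{-j}\|\mathcal G_j-\mathcal G_j'\| .
\]

\begin{theorem}\label{th1}
{\rm(i)} If $\F$ and $\F'$ satisfy {\bf Assumption I} with long--memory operators $\A$ and $\A'$, then
\[
\|(\A'-\A)\R_0^{1/2}\|\le C\,d(\F,\F')^{\beta/48}.
\]
In particular, $\F$ determines $\A$.

{\rm(ii)} There is an estimator $\widetilde\A$ such that $\E\|(\widetilde\A-\A)\R_0^{1/2}\|^2\le CT^{-(1-L)\beta/48}$ for every process satisfying {\bf Assumption I}.
\end{theorem}

\begin{proof}
(i) Put $d=d(\F,\F')$, $B=2^{\A/2}$, $\Sigma_0=\int_{-\pi}^{\pi}\Phi_\omega d\omega$ and $\Sigma_j=B^j\Sigma_0B^j$, and use primes for the second model. Then $1\le B\le\sqrt2$, $\R_0\le C\Sigma_0$ and $\|\Sigma_0\|\le C$. Let $J\ge1$ be an integer with $\epsilon:=K\pi^\beta2^{-\beta J}\le1/4$. For $j\ge J$, a change of variable in (\ref{model}) gives $\pm(2^j\mathcal G_j-\Sigma_j)\le\epsilon\Sigma_j$. Hence $\Sigma_j\le e^{3\epsilon}\Sigma'_j+C4^jd$, and the same holds with the models exchanged. Applying this at $j$ and $j+1$, we get
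\[
B'\Sigma_jB'\le e^{6\epsilon}B\Sigma_jB+C4^jd,\qquad B\Sigma_jB\le e^{6\epsilon}B'\Sigma_jB'+C4^jd .
\]
With $D=B^{-1/2}B'B^{-1/2}$ and $\Xi=B^{1/2}\Sigma_jB^{1/2}$, these inequalities become
\begin{equation}\label{DXi}
D\Xi D\le e^{6\epsilon}\Xi+C4^jd,\qquad \Xi\le e^{6\epsilon}D\Xi D+C4^jd .
\end{equation}
Let $Q_+$ and $Q_-$ be the spectral projections of $D$ for $(e^{4\epsilon},\infty)$ and $[0,e^{-4\epsilon})$. They do not depend on $j$, and
\[
\|Q_+D\Xi DQ_+\|\ge e^{8\epsilon}\|Q_+\Xi Q_+\|,\qquad\|Q_-D\Xi DQ_-\|\le e^{-8\epsilon}\|Q_-\Xi Q_-\| .
\]
Thus (\ref{DXi}) yields $\|Q_\pm\Xi Q_\pm\|\le C4^jd/\epsilon$. For $Q=Q_++Q_-$, since $\epsilon^{-1/2}\le2^J$,
\begin{equation}\label{far}
\|QB^{j+1/2}\Sigma_0^{1/2}\|\le C2^{j+J}\sqrt d,\qquad j\ge J .
\end{equation}

We now pass from high powers of $B$ to its resolvent. For $u\ge0$, expand $x^{-J}(x+u)^{-1}=\sum_n\gamma_n(x-1)^n$. Cauchy's estimate on $|x-1|=3/4$ gives $|\gamma_n|\le4^{J+1}(4/3)^n/(1+u)$. We have
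\[
QB^{1/2}(B+u)^{-1}\Sigma_0^{1/2}=\sum_{n\ge0}\gamma_n\,QB^{J+1/2}(B-1)^n\Sigma_0^{1/2}.
\]
By (\ref{far}) and the binomial formula, the operator multiplying $\gamma_n$ has norm at most $C4^J3^n\sqrt d$. Its norm is also at most $C2^{J-n}$, because $\|B-1\|\le1/2$. Use the first bound for $n<9J$ and the second for $n\ge9J$. As $8(2/3)^9<1/4$,
\[
\|QB^{1/2}(B+u)^{-1}\Sigma_0^{1/2}\|\le C(1+u)^{-1}\big(2^{22J}\sqrt d+4^{-J}\big).
\]
Moreover, $\|(D-1)x\|\le C\epsilon\|x\|+\|Qx\|$ for all $x$, and
\[
\frac{\log2}{2}(\A'-\A)=\log B'-\log B=\int_0^\infty(B'+u)^{-1}B^{1/2}(D-1)B^{1/2}(B+u)^{-1}du .
\]
It follows that $\|(\A'-\A)\Sigma_0^{1/2}\|\le C(2^{-\beta J}+2^{22J}\sqrt d)$. For small $d>0$ take $2^J\asymp d^{-1/48}$, and for $d=0$ let $J\to\infty$. For other $d$ the claim is trivial. Since $\Co_\omega$ is injective for small $\omega$, so is $\R_0$, and $d=0$ implies $\A'=\A$.

(ii) Let $w$ be the indicator of $\{|\omega|\le\pi2^{-j}\}$, and let $f(\omega)=\tr\Co_\omega\le C|\omega|^{-L}$. From (\ref{JT}),
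\[
\|\E J_T(w)-\mathcal G_j\|\le\int_{-\pi}^{\pi}|F_T*w-w|f\,d\omega\le C\int_{-\pi}^{\pi} F_T(y)|y|^{1-L}dy\le CT^{L-1}.
\]
Splitting $f$ at $|\omega|=1/T$ shows that $\|\To(f)\|\le CT^L$. Also, $\tr\To(f)\le CT$, $\|\To(w)\|\le2\pi$ and $\E\mathbf X\mathbf X^*=\To(f)$. Hence, by (\ref{dec}),
\[
\E\|J_T(w)-\E J_T(w)\|_{\HS}^2\le CT^{-2}\tr\big[(\To(w)\To(f))^2\big]\le CT^{L-1}.
\]
These bounds are uniform in $j$, so $\E\,d(p^{(T)},\F)^2\le CT^{L-1}$. The class defined by {\bf Assumption I} is separable for $d$, since the $\mathcal G_j$ are compact. Let $\widetilde\F$ be the first element of a fixed dense sequence that minimizes $d(p^{(T)},\cdot)$ to within $1/T$, and let $\widetilde\A$ be its long--memory operator. Then $d(\widetilde\F,\F)\le2d(p^{(T)},\F)+1/T$. Part (i) and Jensen's inequality complete the proof.
\end{proof}

\begin{remark}
Some weight in the loss is necessary. Let $\M$ be diagonal in a basis $\{e_j\}$, and consider the exact power laws with exponents $l+\delta\,e_j\otimes e_j$, $j\ge1$. These exponents are at mutual distance $\delta$. The Kullback--Leibler divergence of each sample law from the one with exponent $l$ is finite and independent of $j$. By Fano's inequality, no estimator is uniformly consistent in the unweighted operator norm. The weight $\R_0^{1/2}$ has a direct meaning: $\|(\widetilde\A-\A)\R_0^{1/2}\|_{\HS}^2$ is the mean square error made when $\widetilde\A$ is applied to an independent copy of $X_0$.
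\end{remark}

\subsection{Regularity conditions and examples}

Sharp rates will be obtained under two more conditions.

\medskip
\noindent\textbf{Assumption II}. $\A\M\A\le K^2\M$, and $K^{-1}u^{-l}\M\le\Phi_u\le Ku^{-L}\M$ for $0<u\le1$.

\medskip
\noindent\textbf{Assumption III}. The ordered eigenvalues of $\M$ satisfy $\lambda_j(\M)\le Kj^{-a}$, $j\geq1$.

\medskip
The first part of {\bf Assumption II} says that $\A$ is bounded on the Cameron--Martin space $\M^{1/2}H$. The second says that the spectra of all projections of the process grow at rates between $|\omega|^{-l}$ and $|\omega|^{-L}$, uniformly. {\bf Assumptions I--II} imply $c\M\le\R_0\le C\M$, by integration over $\omega$.

\medskip
\noindent\textbf{Example 1. Commuting models.} If $\A$ and $\M$ commute, {\bf Assumption II} holds with $K=1$. This covers the multifractionally integrated functional ARMA processes of \cite{RM}, Section 3.3, with $\beta=2$, provided the roots of their polynomials stay uniformly away from the unit circle. Their common eigenvectors are now unknown.

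\medskip
\noindent\textbf{Example 2. Memory varying along the curve.} Let $H=L^2[0,1]$, and let $\A$ be multiplication by a Lipschitz function $\alpha$ with values in $(l,L)$. Its spectrum is purely continuous if $\alpha$ is strictly monotone. As in \cite{DR}, let $X_t$ be obtained from a white noise with covariance $\Sigma$ through the transfer function $(1-e^{-i\omega})^{-\A/2}\Theta(e^{-i\omega})$. Take $\Sigma$ with kernel $e^{-|x-y|}$. Then $\Sigma^{1/2}H$ is the Sobolev space $H^1$, and $\lambda_j(\Sigma)\asymp j^{-2}$. Suppose that $\Theta$ is Lipschitz, with values in the invertible bounded operators on the complexification of $H^1$. For $\omega>0$,
\[
\F_\omega=\frac1{2\pi}\,\omega^{-\A/2}\Lambda_\omega\Sigma\Lambda_\omega^*\,\omega^{-\A/2},\qquad\Lambda_\omega=\Big(\frac{1-e^{-i\omega}}{\omega}\Big)^{-\A/2}\Theta(e^{-i\omega}),
\]
and $\Lambda_\omega$ is Lipschitz and invertible on that space for $\omega\in[0,\pi]$. Thus, for $K$ large enough, {\bf Assumptions I} and {\bf III} hold with $\beta=1$, $a=2$ and $\M\asymp\Sigma$, and also $\F_\omega\ge K^{-1}\Co_\omega$. For $u\le1$, the norms of $u^{-\A/2}$ and $u^{\A/2}$ on $H^1$ are at most a multiple of $(1+|\log u|)u^{-\max\alpha/2}$ and $(1+|\log u|)u^{\min\alpha/2}$, respectively. This gives {\bf Assumption II}.

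\section{The convergence of the weighted periodogram operators at low frequencies}\label{sec4}

In this section {\bf Assumptions I--II} hold. Fix a bandwidth $b\in[1/T,1]$, and put $m=Tb$. Consider the weights
\[
W_0(u)=\frac{u^2}{(1+u^2)^3},\qquad W_1(u)=\big(uW_0(u)\big)'=3\,\frac{1-u^2}{1+u^2}\,W_0(u).
\]
For $i=0,1$, set $w_i(\omega)=b^{-1}W_i(\omega/b)$ on $[-\pi,\pi]$, and
\[
\hS_i=J_T(w_i),\qquad S_i=\int_{\mathbb R}W_i(u)\Phi_{bu}\,du .
\]
Let $\rho(u)=1+|u|^{-L}$. For $u>1$, conjugating the lower bound on $\Phi_{1/u}$ by $u^{-\A/2}$ gives $\Phi_u\le K\M$. Since $\Phi_{bu}=b^{-\A/2}\Phi_ub^{-\A/2}$, it follows that
\begin{equation}\label{env}
\Phi_{bu}\le K\rho(u)\Phi_b,\qquad \F_\omega\le C\rho(\omega/b)\Phi_b,\qquad\Phi_{bu}\ge K^{-1}\Phi_b\ \ \text{if }|u|\le1 .
\end{equation}

\begin{lemma}\label{l1}
$\A\circ S_0=S_1$, and $c_*\Phi_b\le S_0\le C\Phi_b$ for a constant $c_*\in(0,1]$.
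\end{lemma}

\begin{proof}
The bounds follow from (\ref{env}). For the identity, note that $u\,\partial_u\Phi_{bu}=-\A\circ\Phi_{bu}$, and integrate $(uW_0)'\Phi_{bu}$ by parts. The boundary terms vanish by (\ref{env}).
\end{proof}

\begin{lemma}\label{l2}
For $i=0,1$, $\ \pm(\E\hS_i-S_i)\le C\big(b^\beta+m^{-1}\log(em)\big)\Phi_b$.
\end{lemma}

\begin{proof}
The $L^1$ norm of $w_i(\cdot-y)-w_i$, and $b$ times its supremum norm, are at most $C\min\{1,|y|/b\}$. Integrating against $F_T(y)$ gives
\begin{equation}\label{leak}
b\,\|F_T*w_i-w_i\|_\infty+\int_{-\pi}^{\pi}|F_T*w_i-w_i|(\omega)\rho(\omega/b)\,d\omega\le C\,\frac{\log(em)}{m}.
\end{equation}
Here we used the supremum norm on $|\omega|\le b$, and the $L^1$ norm elsewhere. By (\ref{JT}),
\[
\E\hS_i-S_i=\int_{-\pi}^{\pi}(F_T*w_i-w_i)\Co_\omega d\omega+\int_{-\pi}^{\pi} w_i(\Co_\omega-\Phi_\omega)d\omega-\int_{|u|>\pi/b}W_i(u)\Phi_{bu}du .
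\]
By (\ref{model}), (\ref{env}) and (\ref{leak}), the three terms are bounded on both sides by $C\Phi_b$ times $\log(em)/m$, $b^\beta\int|W_i(u)||u|^\beta\rho(u)du$ and $b^3$, respectively. The integral is finite since $\beta\le2$.
\end{proof}

\begin{lemma}\label{l3}
Let $N$ be a bounded operator on $H$ such that $\Psi=N^*\Phi_bN$ satisfies $\|\Psi\|\le1$ and $\tr\Psi\le k$. Then, for $i=0,1$ and $q\ge2$,
\[
\big\|N^*(\hS_i-\E\hS_i)N\big\|_{L^q}\le C\left(\sqrt{\frac{k+q}{m}}+\frac{k+q}{m}\right).
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\To(\rho(\cdot/b))$ and $\mathsf B_i=(2\pi T)^{-1}\Gamma^{1/2}\To(w_i)\Gamma^{1/2}$. By (\ref{leak}),
\[
\tr\mathsf B_0=\int_{-\pi}^{\pi}(F_T*w_0)(\omega)\rho(\omega/b)d\omega\le C .
\]
We have $\Gamma=\sum_{\alpha\in\{0,L\}}b^\alpha\To(|\omega|^{-\alpha})$, and $w_0\le b^{-1-\alpha}|\omega|^\alpha$ for both values of $\alpha$. So (\ref{A2}) gives
\[
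\|\mathsf B_0\|\le\frac1{2\pi T}\sum_{\alpha\in\{0,L\}}b^\alpha\big\|\To(w_0)^{1/2}\To(|\omega|^{-\alpha})^{1/2}\big\|^2\le\frac Cm .
\]
Since $\pm\mathsf B_1\le3\mathsf B_0$, the operator and nuclear norms of $\mathsf B_1$ are at most three times those of $\mathsf B_0$. Hence $\|\mathsf B_i\|\le C/m$ and $\|\mathsf B_i\|_{\HS}^2\le C/m$ for $i=0,1$.

By (\ref{env}), for any $h_1,\dots,h_T\in H$,
\[
\E\Big(\sum_t\langle X_t,Nh_t\rangle\Big)^2\le C\sum_{t,s}\Gamma_{ts}\langle\Psi h_t,h_s\rangle .
\]
That is, the covariance of $\mathbf XN$ is dominated by that of $C\,\Gamma^{1/2}\mathbf G\Psi^{1/2}$. By (\ref{dec}), it is enough to bound $\|P\mathbf G'\Psi^{1/2}\|_{L^q}$, where $P=\Psi^{1/2}\mathbf G^*\mathsf B_i$ and $\mathbf G'$ is an independent copy of $\mathbf G$. Given $\mathbf G$, (\ref{chevet}) bounds this norm by $C(\|P\|_{\HS}+\sqrt{k+q}\,\|P\|)$. Applying (\ref{chevet}) to $P$ then gives $C\big(\sqrt{k+q}\,\|\mathsf B_i\|_{\HS}+(k+q)\|\mathsf B_i\|\big)$, as required.
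\end{proof}

For $\eta\ge0$, let $\|x\|_\eta^2=\langle(\Phi_b+\eta)x,x\rangle$. For $\eta>0$, define the relative error
\[
\varepsilon(\eta)=\max_{i=0,1}\big\|(\Phi_b+\eta)^{-1/2}(\hS_i-S_i)(\Phi_b+\eta)^{-1/2}\big\| .
\]
Put $\eta_k=b^{-L}k^{-a}$, for real $k\in[1,m]$. Under {\bf Assumption III}, $\lambda_j(\Phi_b)\le K^2b^{-L}j^{-a}$, so
\begin{equation}\label{effrank}
\tr\big[\Phi_b(\Phi_b+\eta_k)^{-1}\big]\le\sum_{j\ge1}\min\{1,K^2(k/j)^a\}\le Ck .
\end{equation}
Lemma \ref{l2}, Lemma \ref{l3} with $N=(\Phi_b+\eta_k)^{-1/2}$ and $q=2k$, and Markov's inequality now give a constant $C_0$ such that
\begin{equation}\label{event}
\mathbb P\Big[\varepsilon(\eta_k)>C_0\big(b^\beta+\sqrt{k/m}\big)\Big]\le e^{-k},\qquad1\le k\le m .
\end{equation}

\section{Semiparametric estimation of the long--memory operator}\label{sec5}

In view of Lemma \ref{l1}, we define
\begin{equation}\label{est}
\hA=2\int_0^\infty e^{-\tau\hS_0}\,\hS_1\,e^{-\tau\hS_0}\,d\tau .
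\end{equation}
The operator $\hS_0$ is non--negative of rank at most $T$, and $\pm\hS_1\le3\hS_0$. Hence the integral converges, $\|\hA\|\le3$, and $\hA\circ\hS_0=\hS_1$. If $(s_j,\phi_j)$ are the eigenpairs of $\hS_0$ with $s_j>0$, then
\[
\hA=\sum_{j,j'}\frac{2\langle\hS_1\phi_j,\phi_{j'}\rangle}{s_j+s_{j'}}\,\phi_j\otimes\phi_{j'} .
\]
It is a minimum contrast estimator: it minimizes $\tr(B\hS_0B)-2\tr(B\hS_1)$ over all bounded self--adjoint $B$. Like the contrast in \cite{RM}, this one is linear in the periodogram operator.

\subsection{The upper bound}

Write $V=\hA-\A$, so that $\|V\|\le4$. Let $Q_t$ be the spectral projection of $V$ for $\{|x|>t\}$. The next lemma shows that the error can only be large in directions where the process has little power at frequency $b$.

\begin{lemma}\label{l4}
Under {\bf Assumptions I--II}, let $c_0=c_*/(4+4K)$ and $0<t\le4$. If $\varepsilon(\eta)\le c_0t$, then $\|Q_t\Phi_b^{1/2}\|^2\le6\eta$.
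\end{lemma}

\begin{proof}
By Lemma \ref{l1},
\begin{equation}\label{erreq}
V\circ\hS_0=\mathcal E,\qquad\mathcal E:=\hS_1-\A\circ\hS_0=(\hS_1-S_1)-\A\circ(\hS_0-S_0).
\end{equation}
By {\bf Assumption II}, $\|\A x\|_\eta\le K\|x\|_\eta$. Also $\varepsilon(\eta)\le c_*/2$, so $\hS_0\ge(c_*/2)(\Phi_b-\eta)$. Thus, for all $x$,
\begin{equation}\label{Eb}
|\langle\mathcal Ex,x\rangle|\le(1+K)\varepsilon(\eta)\|x\|_\eta^2,\qquad\Phi_b\le(2/c_*)\hS_0+\eta .
\end{equation}
Let $Q$ be the spectral projection of $V$ for $(t,\infty)$, or for $(-\infty,-t)$, and let $\mu=\|Q\hS_0Q\|$. If $\mu>0$, take a unit vector $x=Qx$ with $Q\hS_0x=\mu x$. Since $Vx$ lies in the range of $Q$,
\[
|\langle\mathcal Ex,x\rangle|=|\langle\hS_0x,Vx\rangle|=\mu|\langle x,Vx\rangle|\ge t\mu .
\]
By (\ref{Eb}), the left--hand side is at most $(c_*t/4)(2\mu/c_*+2\eta)$. Therefore $\mu\le c_*\eta$, and (\ref{Eb}) gives $\|Q\Phi_bQ\|\le3\eta$. Adding the bounds for the two projections proves the lemma.
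\end{proof}

\begin{theorem}\label{th2}
Under {\bf Assumptions I--III}, let $b\le1$ be such that $n:=Tb^{1+\delta/a}\ge1$. Then
\begin{align}
\E\big\|(\hA-\A)\R_0^{1/2}\big\|^2&\le C\big(b^{2\beta}+n^{-1}\big),\label{up1}\\
\E\big\|(\hA-\A)\R_0^{1/2}\big\|_{\HS}^2&\le C\sum_{j\ge1}j^{-a}\min\big\{1,\ b^{2\beta}+j/n\big\}.\label{up2}
\end{align}
For $b=T^{-1/(2\beta+1+\delta/a)}$, the first risk is at most $CT^{-2\beta/(2\beta+1+\delta/a)}$. So is the second if $a>2$.
\end{theorem}

\begin{proof}
We may replace $\R_0$ by $\M$. For $t\le4$, put $k=c_1t^2m$, where $c_1=\min\{1/16,c_0^2/(4C_0^2)\}$. Note that $n\le m$. Hence there is a constant $C_1$ such that $t^2\ge C_1(b^{2\beta}+1/n)$ implies
\[
1\le k\le m,\qquad C_0\big(b^\beta+\sqrt{k/m}\big)\le c_0t .
\]
For such $t$, Lemma \ref{l4}, inequality (\ref{event}) and $\M\le Kb^l\Phi_b$ give
\begin{equation}\label{weak}
\E\|Q_t\M^{1/2}\|^2\le6Kb^l\eta_k+Ke^{-k}\le Cb^{-\delta}k^{-a}\le C(t^2n)^{-a}.
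\end{equation}
The resulting bound is trivial for $t>4$, where $Q_t=0$. By the spectral theorem, for any $t_0>0$,
\begin{equation}\label{layer}
V^2\le t_0^2+\int_{t_0}^\infty2t\,Q_t\,dt .
\end{equation}
Take $t_0^2=C_1(b^{2\beta}+1/n)$. Since $a>1$,
\[
\E\|V\M^{1/2}\|^2\le Kt_0^2+Cn^{-a}t_0^{2-2a}\le C(b^{2\beta}+1/n),
\]
which is (\ref{up1}). Next, let $e_j$ be the $j$th eigenvector of $\M$, and take $t_0^2=C_1(b^{2\beta}+j/n)$. Then
\[
\E\|V\M^{1/2}e_j\|^2\le Kj^{-a}t_0^2+Cn^{-a}t_0^{2-2a}\le Cj^{-a}(b^{2\beta}+j/n).
\]
The left--hand side is also at most $16Kj^{-a}$. Summing over $j$ gives (\ref{up2}).
\end{proof}

For consistency, slow variation of $\M_\omega$ is enough, as in Theorem 2 of \cite{RM}. A single bandwidth then works for all models, and the spectral family is recovered as well.

\begin{corollary}\label{cor}
Suppose that {\bf Assumptions I--II} hold with the inequality in {\rm(\ref{model})} replaced by the following: $K^{-1}\M\le\M_\omega\le K\M$ and, for each $u>0$, $\pm(\M_{u\omega}-\M_\omega)\le o(1)\M$ as $\omega\to0$. Let $b=T^{-1/2}$. Then $\E\|(\hA-\A)\R_0^{1/2}\|^2\to0$. Moreover, for every $h\in H$ and every $\lambda$ that is not an eigenvalue of $\A$,
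\[
\hA h\to\A h,\qquad\mathbf 1_{(-\infty,\lambda]}(\hA)h\to\mathbf 1_{(-\infty,\lambda]}(\A)h\qquad\text{in probability.}
\]
\end{corollary}

\begin{proof}
Replace $\M$ by $\M_b$ in the definition of $S_i$ only. Lemmas \ref{l1}, \ref{l3} and \ref{l4} remain valid. By dominated convergence, Lemma \ref{l2} holds with $o(1)$ in place of $b^\beta$. Since $\tr\Phi_b\le K^2b^{-L}$, the trace in (\ref{effrank}) is at most $K^2k$ for $\eta_k=b^{-L}/k$. Thus, for fixed $t$ and large $T$, (\ref{weak}) holds with $a=1$ and $n=T^{(1-\delta)/2}\to\infty$. As $V^2\le t^2+16Q_t$, the first claim follows.

The range of $\R_0^{1/2}$ is dense and $\|V\|\le4$, so $Vh\to0$ in probability for every $h$. Hence $\varphi(\hA)h\to\varphi(\A)h$ for polynomials $\varphi$, and then for continuous $\varphi$. Finally, since $\lambda$ is not an eigenvalue, there are continuous $\varphi,\psi$ with $|\mathbf 1_{(-\infty,\lambda]}-\varphi|\le\psi$ and $\|\psi(\A)h\|$ arbitrarily small. This gives the last claim.
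\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{th3}
Suppose that $\delta\le2\beta$. For all large $T$ and every estimator $\widetilde\A$ based on $X_1,\dots,X_T$,
\[
\sup\ \E\big\|(\widetilde\A-\A)\R_0^{1/2}\big\|^2\ge c\,T^{-2\beta/(2\beta+1+\delta/a)},
\]
where the supremum is over the processes satisfying {\bf Assumptions I--III}. Hence {\rm(\ref{main})} holds. If $a>2$, it also holds in the Hilbert--Schmidt norm.
\end{theorem}

\begin{proof}
\emph{The hypotheses.} Fix an orthonormal basis $\{e_j\}$. Let $\A^0=L-\delta\,e_1\otimes e_1$, and let $\M^0e_j=2^{-ar}e_j$ for $2^{r-1}<j\le2^r$, $r\ge0$. We suppress the constant factor needed to make $\tr\M^0\le1$, since it only changes $c$. Denote the corresponding power law by $\Phi^0_\omega$.

For $r\ge1$, put $k=2^{r-1}$ and $b=2^{-ar/\delta}$. Then $k=b^{-\delta/a}/2$, and the eigenvalue $b^\delta$ of $\M^0$ has multiplicity $k$. Take the least $r$ such that $Tb^{2\beta+1}\le k$. Then $b\asymp T^{-1/(2\beta+1+\delta/a)}$, $k\to\infty$, and $Tb\ge1$ for large $T$. Let $\theta=c_2b^\beta$, with $0<c_2\le1/20$ to be chosen.

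For a unit vector $\xi$ in that eigenspace, let $U$ be the rotation by the angle $\theta$ in the plane spanned by $e_1$ and $\xi$. Define
\[
\A^\xi=U\A^0U^*,\qquad\M^\xi=U\M^0U^*,\qquad
\F^\xi_\omega=\begin{cases}U\Phi^0_\omega U^*,&|\omega|\le b,\\ \Phi^0_\omega,&b<|\omega|\le\pi.\end{cases}
\]
The power law of $(\A^\xi,\M^\xi)$ is $\Phi_\omega^\xi=U\Phi_\omega^0U^*$. These two operators commute, so {\bf Assumption II} holds, and {\bf Assumption III} is clear.

For {\bf Assumption I}, it is enough to show that $\pm(\Phi^0_\omega-\Phi^\xi_\omega)\le|\omega|^\beta\Phi^\xi_\omega$ when $b<|\omega|\le\pi$. The two operators differ only on the plane, where
\[
\Phi_\omega^0=|\omega|^{-l}\operatorname{diag}(1,\varrho),\qquad\varrho=(b/|\omega|)^\delta .
\]
On this plane $(\Phi_\omega^\xi)^{-1}\Phi_\omega^0$ has determinant $1$ and trace $2+(\varrho+\varrho^{-1}-2)\sin^2\theta$. Its eigenvalues are therefore $x\ge1$ and $1/x$, with
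\[
\frac{(x-1)^2}{x}\le\frac{\theta^2}{\varrho}=c_2^2\,b^{2\beta}\Big(\frac{|\omega|}b\Big)^{\delta}\le c_2^2|\omega|^{2\beta}\le\frac14 .
\]
Here we used $\delta\le2\beta$. Hence $x\le2$ and $x-1\le|\omega|^\beta$, as required.

\emph{The divergence.} Let $\mathbb P_\xi$ and $\mathbb P_0$ be the laws of the sample under $\F^\xi$ and $\Phi^0$. Only the components in the plane contribute to their Kullback--Leibler divergence. Set $g_2=b^\delta|\omega|^{-L}$ and $g_1=\min\{|\omega|^{-l},g_2\}$. Then $g_1=|\omega|^{-l}$ for $|\omega|\le b$, and $g_1=g_2$ otherwise. So on the plane, at all frequencies,
\[
\F_\omega^\xi=U\operatorname{diag}(g_1,g_2)U^*+(|\omega|^{-l}-g_1)\,e_1\otimes e_1 ,
\]
and $\Phi_\omega^0$ has the same form without $U$. The last term corresponds to adding an independent process with the same law under both hypotheses. This cannot increase the divergence. With $\To_i=\To(g_i)$, and because $\det U=1$, the formula for Gaussian laws gives
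\[
{\rm KL}(\mathbb P_\xi,\mathbb P_0)\le\frac{\sin^2\theta}{2}\tr\big[(\To_1^{-1}-\To_2^{-1})(\To_2-\To_1)\big]\le\frac{\theta^2}2\int_{-b}^b\kappa(\omega)g_2(\omega)d\omega ,
\]
where
\[
\kappa(\omega)=\mathsf e_\omega^*\To_1^{-1}\mathsf e_\omega=\sup_P\frac{|P(\omega)|^2}{\int_{-\pi}^{\pi}|P(y)|^2g_1(y)dy},
\]
and $P$ ranges over the span of $e^{iy},\dots,e^{iTy}$.

The product of $P(y)$ and $T^{-1}\sum_{t=0}^{T-1}e^{it(y-\omega)}$ has fewer than $2T$ Fourier coefficients, and equals $P(\omega)$ at $y=\omega$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
|P(\omega)|^2\le CT\int_{-\pi}^{\pi}|P(y)|^2\big(1+T\operatorname{dist}(y,\omega)\big)^{-2}dy ,
\]
with the distance taken on the circle. For $|\omega|\le b$, since $Tb\ge1$,
\[
g_1(y)\ge b^{-l}\max\{1,|y|/b\}^{-L}\ge b^{-l}\big(1+T\operatorname{dist}(y,\omega)\big)^{-1}.
\]
Thus $\kappa(\omega)\le CTb^l$ on $[-b,b]$, and ${\rm KL}(\mathbb P_\xi,\mathbb P_0)\le C\theta^2Tb\le Cc_2^2k$.

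\emph{The separation.} By the Varshamov--Gilbert bound (\cite{Tsy}, Chapter 2), there are $N\ge2^{k/8}$ unit vectors $\xi$ in the eigenspace at mutual distance at least $1/2$. For any two of them,
\[
\|(\A^\xi-\A^{\xi'})e_1\|=\delta\sin\theta\cos\theta\,\|\xi-\xi'\|\ge c\theta .
\]
By Fano's inequality, any rule for choosing among these hypotheses has maximal error probability at least $1-(Cc_2^2k+\log2)/\log N$. This is at least $1/2$ for $c_2$ small and $T$ large. Hence $\max_\xi\E_\xi\|(\widetilde\A-\A^\xi)e_1\|^2\ge cb^{2\beta}$. Under every hypothesis, $\R_0\ge\int_{1\le|\omega|\le\pi}\Phi_\omega^0d\omega\ge c\,e_1\otimes e_1$, and the lower bound follows. The remaining claims follow from Theorem \ref{th2} and $\|\cdot\|\le\|\cdot\|_{\HS}$.
\end{proof}

\begin{remark}
In these hypotheses $\A$ commutes with $\M$, and its two eigenvalues $l$ and $L$ are known. The loss relative to the real--valued rate is caused by the unknown spectral family together with the unknown short--memory part. It already occurs in estimating $\A e_1$ for one fixed vector $e_1$.
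\end{remark}

\subsection{Quadratic forms and asymptotic normality}

For a unit vector $h$, the number $\langle\A h,h\rangle$ is the mean of the memory exponents under the spectral measure of $h$. With a smaller bandwidth, $\hA$ estimates it at the real--valued rate. In this subsection constants may also depend on the exponent $\nu$ below.

\begin{theorem}\label{th4}
Under {\bf Assumptions I--III}, suppose that $\delta<\beta(a-1)$. Let $b=T^{-\nu}$, with
\begin{equation}\label{nu}
\frac1{2\beta+1}\le\nu<\frac{a-1}{a-1+2\delta},
\end{equation}
and let $h=\M^{1/2}g$, with $\|g\|=1$.

{\rm(i)} $\E\langle(\hA-\A)h,h\rangle^2\le C/(Tb)$. For $\nu=1/(2\beta+1)$, this is $CT^{-2\beta/(2\beta+1)}$.

{\rm(ii)} If $\nu>1/(2\beta+1)$, and $\F_\omega\ge K^{-1}\Co_\omega$ in a neighborhood of zero, then
\[
\sigma_T^{-1}\langle(\hA-\A)h,h\rangle\to\mathcal N(0,1)\quad\text{in distribution.}
\]
Here $\sigma_T^2$ is the variance of $\mathcal Q$ in {\rm(\ref{lin})}. For large $T$, $c_h(\log T)^{-2}\le Tb\,\sigma_T^2\le C$, with $c_h>0$.
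\end{theorem}

\begin{proof}
\emph{Linearization.} We may assume that $T$ is large. Put $h_\tau=e^{-\tau S_0}h$. Since $S_0\ge c_*\Phi_b\ge cb^{-l}\M\ge cb^{-l}h\otimes h$,
\begin{equation}\label{htau}
\int_0^\infty\|h_\tau\|_0^2\,d\tau\le\frac{\|h\|^2}{2c_*}\le C,\qquad\int_0^\infty\|h_\tau\|^2d\tau=\frac12\|S_0^{-1/2}h\|^2\le Cb^l .
\end{equation}
Differentiating $\langle Vh_\tau,h_\tau\rangle$ gives $\langle Vh,h\rangle=2\int_0^\infty\langle S_0h_\tau,Vh_\tau\rangle d\tau$. By (\ref{erreq}), this equals $\mathcal Q-\Delta$, where
\begin{equation}\label{lin}
\mathcal Q=2\int_0^\infty\langle\mathcal Eh_\tau,h_\tau\rangle d\tau,\qquad\Delta=2\int_0^\infty\langle(\hS_0-S_0)h_\tau,Vh_\tau\rangle d\tau .
\end{equation}
Apply Lemma \ref{l2}, and Lemma \ref{l3} with $N$ of rank one. By polarization, the bound $\|\A x\|_0\le K\|x\|_0$, Minkowski's inequality and (\ref{htau}),
\begin{equation}\label{Qmom}
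|\E\mathcal Q|\le C\Big(b^\beta+\frac{\log(em)}m\Big),\qquad\|\mathcal Q-\E\mathcal Q\|_{L^q}\le C\Big(\sqrt{\frac qm}+\frac qm\Big),\quad q\ge2 .
\end{equation}

\emph{The remainder.} Take $k=(mb^{-\delta})^{1/(a+1)}$, $\eta=\eta_k$ and $\chi=k/m$, so that $\eta b^l=\chi$. By (\ref{nu}), $b^{2\beta}\le1/m$ and $\chi\le m^{-1/2}T^{-c}$. By (\ref{event}), $\varepsilon(\eta)\le C\sqrt\chi$ with probability at least $1-e^{-k}$. We work on this event.

The operator $P=\hS_0+\eta$ lies between two constant multiples of $\Phi_b+\eta$. Hence $\|P\|/\eta\le Ck^a$ and, by (\ref{Eb}), $\|P^{-1/2}\mathcal EP^{-1/2}\|\le C\sqrt\chi$. As $V\circ P=\mathcal E+\eta V$ and $P\ge\eta$,
\[
V=2\int_0^\infty e^{-\tau P}(\mathcal E+\eta V)e^{-\tau P}d\tau .
\]
Now $\|Pe^{-\tau P}\|\le\min\{\|P\|,1/\tau\}$, $\|P^{1/2}e^{-\tau P}\|\le\tau^{-1/2}$ and $\|e^{-\tau P}\|\le e^{-\tau\eta}$. Multiplying the last display by $P^{1/2}$ and integrating these bounds, we obtain
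\[
\|Vx\|_\eta\le C\sqrt\chi\,(\log T)\|x\|_\eta+C\sqrt\eta\,\|x\|,\qquad x\in H .
\]
Together with (\ref{htau}) and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{rem}
|\Delta|\le2\varepsilon(\eta)\int_0^\infty\|h_\tau\|_\eta\|Vh_\tau\|_\eta\,d\tau\le C\chi\log T\le Cm^{-1/2}T^{-c}.
\end{equation}
Off the event we use $|\langle Vh,h\rangle|\le4K$. Since $k$ is a positive power of $T$, (\ref{Qmom}) and (\ref{rem}) prove (i).

\emph{The variance.} The upper bound on $\sigma_T^2$ is in (\ref{Qmom}). By (\ref{htau}), at least half the mass of the spectral measure of $h$ under $S_0$ lies in $[cb^{-l},Cb^{-L}]$. This interval is covered by $O(\log T)$ dyadic intervals. So there is $s>0$ such that $v=\mathbf 1_{[s,2s]}(S_0)h$ satisfies $\|v\|^2\ge c\|h\|^2/\log T$. Let $\phi=v/\|v\|$.

For $|\omega|\le b$, the additional hypothesis, (\ref{model}), (\ref{env}) and Lemma \ref{l1} give $\F_\omega\ge c_3S_0\ge c_3s\,\phi\otimes\phi$. We may therefore write $X_t=Y_t\phi+X'_t$ in law, where $Y$ is a real Gaussian sequence with spectral density $c_3s\mathbf 1_{[-b,b]}$, and $X'$ is centered and independent of $Y$. Since $\mathcal Q$ is a quadratic form in the sample,
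\[
\E[\mathcal Q\mid Y]=(2\pi T)^{-1}Y^*\To(w)Y+\text{constant},\qquad w=z_1w_1-z_0w_0 .
\]
Here $z_0$ is a real number, and
\[
z_1=2\int_0^\infty\langle h_\tau,\phi\rangle^2d\tau\ge2\|v\|^2\int_0^\infty e^{-4s\tau}d\tau=\frac{\|v\|^2}{2s}.
\]
The variance of this conditional expectation is a lower bound for $\sigma_T^2$. Thus,
\[
\sigma_T^2\ge2c_3^2s^2\int_{-b}^b\int_{-b}^b\big|(2\pi T)^{-1}\mathsf e_\omega^*\To(w)\mathsf e_{\omega'}\big|^2d\omega'd\omega .
\]
Put $z=|z_0|+|z_1|$. At $\omega'=\omega$ the kernel inside the modulus equals $(F_T*w)(\omega)$. By (\ref{leak}), $\|\To(w)\|\le Cz/b$ and $\|\mathsf e_\omega-\mathsf e_{\omega'}\|\le T^{3/2}|\omega-\omega'|$, it differs from $w(\omega)$ by at most
\[
C\,\frac zb\Big(T|\omega-\omega'|+\frac{\log(em)}m\Big).
\]
The functions $W_0$ and $W_1$ are linearly independent on $[-1/2,1/2]$, so $\int_{-b/2}^{b/2}w^2\ge cz^2/b$. Restrict the double integral to $|\omega|\le b/2$ and $|\omega-\omega'|\le c_4/T$, with $c_4$ small. This yields
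\[
\sigma_T^2\ge cs^2z^2/m\ge c\|h\|^4/(m\log^2T).
\]

\emph{The limit law.} Write $\mathcal Q-\E\mathcal Q=\sum_j\mu_j(\zeta_j^2-1)$, with independent standard Gaussian $\zeta_j$. By Jensen's inequality, its $L^q$ norm is at least $|\mu_j|\,\|\zeta_j^2-1\|_{L^q}\ge cq|\mu_j|$. Letting $q\to\infty$ in (\ref{Qmom}) gives $\max_j|\mu_j|\le C/m=o(\sigma_T)$. Lyapunov's central limit theorem then applies to $(\mathcal Q-\E\mathcal Q)/\sigma_T$. For $\nu>1/(2\beta+1)$, both $\E\mathcal Q$ and the bound in (\ref{rem}) are $O(m^{-1/2}T^{-c})=o(\sigma_T)$. This proves (ii).
\end{proof}

\begin{remark}
By polarization, the rate in (i) also holds for $\langle\A h,h'\rangle$, with $h,h'\in\M^{1/2}H$. If $h$ is a common eigenvector of $\A$ and $\M$, with $\A h=\alpha h$, then
\[
\mathcal Q=\|h\|^2\,\frac{\langle(\hS_1-\alpha\hS_0)h,h\rangle}{\langle S_0h,h\rangle}.
\]
So, to first order, $\hA$ behaves in that direction like the ratio estimator computed from the real--valued series $\langle X_t,h\rangle$. In Example 2, both $\delta\le2\beta$ and $\delta<\beta(a-1)$ hold automatically. There the mean square error is $O(T^{-4/(6+\delta)})$ for the operator, and $O(T^{-2/3})$ for its entries.
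\end{remark}

\section{Final comments}\label{sec6}

The long--memory operator of \cite{RM} can be estimated without a parametric model, a known spectral family, or a known short--memory part. {\bf Assumption I} alone gives identification and a polynomial rate (Theorem \ref{th1}). The explicit estimator (\ref{est}) is consistent under slow variation and {\bf Assumption II} (Corollary \ref{cor}). Under {\bf Assumptions I--III}, with $\delta\le2\beta$, it attains the minimax rate (\ref{main}) with no logarithmic loss (Theorems \ref{th2} and \ref{th3}).

Several questions remain. The exponent in Theorem \ref{th1} has not been optimized, and we do not know the minimax rate without {\bf Assumption II}. When $\delta>2\beta$, which requires $\beta<1/2$, Theorem \ref{th2} still holds, but we do not claim that it is sharp. The optimal bandwidth depends on $\beta$ and $\delta/a$, and we have not treated its choice from the data, or the estimation of $\sigma_T$. Finally, the risk bounds are proved for Gaussian sequences. Theorem \ref{th1}(i) and Lemma \ref{l4} are deterministic, so Theorem \ref{th2} extends to any process for which (\ref{event}) can be verified.

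\end{document}
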